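# The Resolution Limit of Spectral Clustering on Rank-Modulated Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-modulated degree (RMD) graphs give each sample a number of neighbors that increases with its density rank. They were introduced so that spectral clustering (SC) could find a small cluster next to a large one. We ask how small that cluster can be under the best possible modulation, and we determine the sharp order. Take $n$ samples in $\mathbb R^d$ and a minimum degree of order $\log n$. The threshold for normalized SC is $\sqrt n$ points when $d=2$, and $n^{2/(d+2)}(\log n)^{d/(d+2)}$ points when $d\ge3$. For the exact normalized cut (NCut) it is only $n^{1/(d+1)}(\log n)^{d/(d+1)}$. Ratio cut (RCut) with any modulation, and NCut with the original linear modulation, miss every proximal cluster of $o(n)$ points. The thresholds are cases of one capacity criterion for graph $p$-Laplacians. Our negative results use the empirical ranks and hold for all modulations simultaneously, so model selection cannot avoid them.

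## 1 Introduction

Spectral methods often split a large cluster instead of separating a small one (Nadler and Galun, 2006). Qian and Saligrama (2013) proposed to repair this in the graph construction. They rank the samples by estimated density, make the degree a linear function of the rank, and select among the partitions obtained from different slopes. Small cluster detection is one of their applications. Their analysis, like that of Aksoylar et al. (2016), evaluates a fixed hyperplane under a fixed density. It leaves open how much unbalancedness the scheme can overcome, and whether a nonlinear modulation overcomes more.

Limit theorems for cuts and eigenvectors (Maier et al., 2011; García Trillos and Slepčev, 2018) also fix the density, so their clusters have linear size. Cheng and Mishne (2018) give sufficient conditions for finding small clusters deep in the spectrum of a given graph. Level-set methods (Chaudhuri and Dasgupta, 2010) and their spectral versions (Pelletier and Pudlo, 2011; Hofmeyr, 2018) first delete the low-density points, whereas an RMD graph keeps the whole sample connected. We borrow the term *resolution limit* from the study of modularity (Fortunato and Barthélemy, 2007). We know of no earlier result giving the smallest cluster that SC can find on nearest-neighbor graphs with optimized degrees.

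The answer depends on the capacity of the cluster. The mechanism has a continuum analogue in vibrating bodies with a concentrated mass (Sánchez-Palencia, 1984; Lobo and Pérez, 2003). Two features are particular to our problem. The useful mass is capped, because $m$ points span at most $m^2$ edges. Also, the degrees are an arbitrary monotone function of noisy ranks, so the graphs need not have a continuum limit.

Section 2 sets up the problem and Section 3 constructs an optimal modulation. Section 4 gives matching negative and positive results. Section 5 derives the thresholds and shows that modulating edge weights removes the polynomial limit. Proofs are in the appendix.

## 2 Problem Definition

Let $V$ consist of $n$ i.i.d. samples from a density $f=f_n$ on $\Omega=[0,1]^d$, with $d\ge2$. Fix constants $\Lambda\ge1$, $\delta>0$ and $t<t'$. A set is *regular of size $s$* if it is the image of a cube of side $s$ under a bijection of $\mathbb R^d$ which, together with its inverse, is $\Lambda$-Lipschitz. Convex bodies of bounded aspect ratio are examples. Given a point $z$, write $\square_s=z+[-s,s]^d$.

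**Definition 1.** Let $r=r_n\to0$ and $m=nr^d$, with $m/\log n\to\infty$. The data has a *proximal cluster of size $m$* at $z$ if $\square_{2\delta}\subset\Omega$ and:

- **(A1)** $1/\Lambda\le f\le\Lambda$, and $f$ is $(\Lambda/r)$-Lipschitz on $\Omega$.
- **(A2)** For $s\in[t,t']$, the set $P_s=\{f\ge s\}\cap\square_{2\delta}$ is regular of size $r$ and lies in $\square_r$. The set $A_s=\{f\ge s\}\setminus\square_{2\delta}$ is regular of size $1$ and is at distance at least $\delta$ from $\partial\Omega$.
- **(A3)** Some ball $O\subset\Omega$ of radius $2\delta$ satisfies $\sup_O f\le\inf_{\square_{2\delta}}f-\delta$.

Thus $P_t$ and $A_t$ are a small and a large cluster in the sense of Hartigan (1975). Our target is $S=V\cap P_t$, which has order $m$ points. We call $V\cap P_{t'}$ its *core*. Condition (A3) says that the valley around the small cluster is denser than the outskirts of the data.

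An example, with suitable constants, is a bump on the flank of a Gaussian:
$$f(x)\propto e^{-|x-x_0|^2}+\beta\,\big(1-|x-z|^2/r^2\big)_+ .$$
Here $x_0$ is the center of $\Omega$, $0<|z-x_0|<1/2$, and $\beta>0$ is any constant.

### 2.1 The Family of Graphs

Let $D_{(i)}(x)$ be the distance from $x$ to its $i$-th nearest neighbor. The ranks of Qian and Saligrama are
$$R(x)=\frac1n\,\#\{y\in V:G(x)\le G(y)\},\qquad G(x)=\frac1l\sum_{i=l+1}^{2l}D_{(i)}(x).$$
Given a *profile* $\phi$, each $x$ selects its $\deg(x)=\phi(R(x))$ nearest neighbors. Two points are joined if either selects the other. The edge has weight $w(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and $\sigma=\infty$ gives the unweighted graph. The original scheme uses the *linear profiles*
$$\phi(R)=\lceil\bar k(\lambda+2(1-\lambda)R)\rceil,\qquad 0<\lambda\le1.$$
The case $\lambda=1$ is the ordinary nearest-neighbor graph.

**Definition 2.** Let $k,K$ be integers with $C_0\log n\le k\le K=o(n/\log^d n)$, where $C_0$ is a large constant. The family $\mathcal G(k,K)$ contains all the above graphs for which $\phi$ is nondecreasing with integer values in $[k,K]$, $C_0\log n\le l\le K$, and $n\sigma^d\ge k$. The choices of $\phi,l,\sigma$ may depend on the data and on $f$.

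Degrees of order $\log n$ are what nearest-neighbor graphs need to be connected (Xue and Kumar, 2004). The bound on $K$ keeps the edges short.

### 2.2 Partitioning Objectives

Put $\nu(x)=1$ for the *ratio objective* and $\nu(x)=\sum_yw(x,y)$ for the *normalized objective*. Write $\nu(T)=\sum_{x\in T}\nu(x)$. For fixed $p\ge1$, following Bühler and Hein (2009), let
$$E(u)=\sum_{\{x,y\}}w(x,y)|u(x)-u(y)|^p,\qquad \|u\|^p=\sum_x\nu(x)|u(x)|^p,\qquad F(u)=\frac{E(u)}{\min_b\|u-b\|^p}.$$
A *solution* is a nonconstant $u$ with $F(u)\le2\min F$. This covers both cuts and eigenvectors.

- For $p=1$, the coarea formula shows that an indicator attains $\min F$ (Chung, 1997). RCut and NCut minimize $\mathrm{Cut}(T)\,(1/\nu(T)+1/\nu(V\setminus T))$, where $\mathrm{Cut}(T)=E(1_T)$. This quantity lies between $F(1_T)$ and $2F(1_T)$, so the indicators of optimal cuts are solutions.
- For $p=2$, let $0=\zeta_1\le\zeta_2\le\cdots$ be the eigenvalues of $Lu=\zeta\,\mathrm{diag}(\nu)u$, where $L$ is the graph Laplacian. The second eigenvector is a solution. The *SC partition* is the optimal $\nu$-weighted 2-means partition of its entries.

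As in the analysis of Peng et al. (2015), we compare eigenvectors with indicators in the weighted norm:
$$\mathrm{err}(u)=\min_{a,b}\frac{\|au+b-1_S\|^p}{\nu(S)}\in[0,1].$$
An error of $1$ means that $u$ fits the cluster no better than the zero function does.

## 3 Staircase RMD Graphs: Main Steps

The construction takes the levels $t,t'$ and the order of $m$ as input. Put $\Delta=\min\{m,K\}$. Let $J$ be the largest integer with $2^Jk\le c_0\Delta$, where $c_0$ is a small constant.

**(1) Rank Computation:** Take $l=J^3\lceil\log n\rceil$. With $\eta_d$ the volume of the unit ball, set
$$\hat f(x)=\frac1{n\eta_d}\Big(\frac1{l\,G(x)}\sum_{i=l+1}^{2l}i^{1/d}\Big)^d.$$
This orders the samples exactly as $R$ does.

**(2) Graph Construction:** Let $\epsilon=(t'-t)/(J+2)$ and $t_j=t+j\epsilon$. Build the unweighted graph with
$$\deg(x)=2^{j(x)}k,\qquad j(x)=\#\{1\le j\le J:\hat f(x)\ge t_{j+1}\}.$$

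**(3) Partitioning:** Compute a solution for the normalized objective.

**Remark:** The top degree is at most $c_0m$, which keeps the added edges inside the clusters. The degree doubles at each step, so an error of one step in $\hat f$ costs only a constant factor.

## 4 Analysis

We assume Definitions 1 and 2 throughout. The results hold for large $n$ on one event of probability at least $1-1/n$. Constants $c,C$ depend only on the fixed parameters, and $o(\cdot)$ is uniform over graphs and solutions.

We begin with two cases in which no cluster of vanishing mass is found.

**Theorem 1.** *Every solution has $\mathrm{err}(u)=1-o(1)$ in each of these cases:*

*(a) the ratio objective, on any graph in $\mathcal G(k,K)$;*

*(b) the normalized objective, on any graph in $\mathcal G(k,K)$ with a linear profile.*

**Remark:** In (b), $\lambda$ may tend to zero with $n$. The outskirts hold a constant fraction of the data, so the valley has rank bounded away from zero. Lowering $\lambda$ therefore changes its degrees only by a constant factor.

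For general profiles, define
$$\mathrm{cap}(r)=\begin{cases}r^{d-p},&p<d,\\ (\log(1/r))^{1-d},&p=d,\\ 1,&p>d,\end{cases}
\qquad\qquad \Theta=\frac{m\,\min\{m,K\}}{nk\,\mathrm{cap}(r)}.$$
Up to constants, $\mathrm{cap}(r)$ is the $p$-capacity of a ball of radius $r$ inside the unit ball.

**Theorem 2.** *Suppose $\Theta\to0$. For the normalized objective, on every graph in $\mathcal G(k,K)$:*

*(a) Every solution has $\mathrm{err}(u)\ge2^{1-p}-o(1)$.*

*(b) Let $p=1$ and fix $\alpha>0$. Any side of a minimum NCut that contains $\alpha m$ points of $S$ has more than $m/\alpha$ points.*

*(c) Let $p=2$. Each part $T$ of the SC partition has $\nu(T\triangle S)\ge c\,\nu(S)$.*

**Theorem 3.** *Suppose $\Theta\to\infty$. The staircase graph belongs to $\mathcal G(k,K)$, and for the normalized objective on this graph, $\nu(S)=o(\nu(V))$ and:*

*(a) Every solution has $\mathrm{err}(u)\le C/\Theta$.*

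*(b) Let $p=1$. One side of any minimum NCut contains all but $o(m)$ points of the core and has at most $Cm$ points.*

*(c) Let $p=2$. One part $T$ of the SC partition has $\nu(T\triangle S)\le C\nu(S)/\Theta$.*

**Remark:**

(1) For $p=2$ and any fixed $N$, Theorems 1 and 2(a) hold for every $u$ in the span of the first $N$ eigenvectors. A bounded number of extra eigenvectors does not help.

(2) The cluster can hold order $m\Delta$ edges, and the unmodulated graph has order $nk$. The number $\Theta$ compares their ratio with the perimeter of the cluster when $p=1$, and with its electrostatic capacity when $p=2$.

(3) Qian and Saligrama attribute the effect of modulation to smaller cut values in the valley, and their limit formulas give RCut and NCut the same balancing term. But the NCut volume of a set in the unweighted graph is at least the sum of its modulated degrees, so it depends on the profile. Theorems 1(a) and 3 show that this dependence is what makes clusters of vanishing mass recoverable.

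## 5 Applications to Small Cluster Detection

### 5.1 Resolution Limits

Take $k=\lceil C_0\log n\rceil$ and $K=\lfloor n/\log^{d+1}n\rfloor$. Solving $\Theta\asymp1$ gives the thresholds $m_*$ below. If $m/m_*\to0$, every graph fails. In the last three rows, the staircase succeeds if $m/m_*\to\infty$.

| Method | Profiles | $m_*$ |
|---|---|---|
| RCut or unnormalized SC | all | $n$ |
| NCut or normalized SC | linear | $n$ |
| Normalized SC, $d=2$ | all | $\sqrt n$ |
| Normalized SC, $d\ge3$ | all | $n^{2/(d+2)}(\log n)^{d/(d+2)}$ |
| Exact NCut | all | $n^{1/(d+1)}(\log n)^{d/(d+1)}$ |

For example, a planar cluster of $n^{0.4}$ points is found by the minimum NCut of a staircase graph, and is missed by SC on every graph in the family. Guattery and Miller (1998) constructed individual graphs on which the spectral relaxation is poor. Here the gap arises for i.i.d. data and survives optimization over the graph.

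### 5.2 Modulating Weights

The polynomial thresholds come from the limited number of edges inside the cluster. Large edge weights remove that restriction.

**Proposition 4.** *Let $k=l=\lceil C_0\log n\rceil$, and define $j(x)$ as in Section 3 with $J=3$. Give each edge of the ordinary $k$-NN graph the weight $n^{\min\{j(x),j(y)\}}$. For the normalized objective, $\nu(S)=o(\nu(V))$ and every solution has $\mathrm{err}(u)\le C/m$.*

This needs only the standing assumption $m/\log n\to\infty$, which is the scale at which level-set methods work.

### 5.3 Comments

**Tuning Parameters:** The negative results allow an oracle to choose the graph. The positive results use prior knowledge of $t,t'$, and Theorem 3 also uses the order of $m$. We do not claim that the min-cut selection step of Qian and Saligrama would choose the staircase.

**Scope:** The dimension is fixed, the constants are not optimized, and the case $\Theta\asymp1$ is left open. Theorem 2(c) concerns weighted 2-means, and we do not analyze other rounding rules.

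## 6 Conclusions

Degree modulation can make a cluster of vanishing mass visible, but only with a nonlinear profile and the normalized objective. The smallest such cluster is set by comparing the number of edges it can hold with its capacity. This gives different polynomial thresholds for NCut and for its spectral relaxation, and a staircase profile attains both.

## References

- C. Aksoylar, J. Qian and V. Saligrama (2016). Clustering and community detection with imbalanced clusters. arXiv:1608.07605.
- O. Bousquet, S. Boucheron and G. Lugosi (2004). Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*.
- T. Bühler and M. Hein (2009). Spectral clustering based on the graph $p$-Laplacian. *ICML*.
- K. Chaudhuri and S. Dasgupta (2010). Rates of convergence for the cluster tree. *NIPS*.
- X. Cheng and G. Mishne (2018). Spectral embedding norm: looking deep into the spectrum of the graph Laplacian. arXiv:1810.10695.
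- F. Chung (1997). *Spectral Graph Theory*. AMS.
- P. Diaconis and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
- S. Fortunato and M. Barthélemy (2007). Resolution limit in community detection. *PNAS* 104.
- N. García Trillos and D. Slepčev (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45.
- S. Guattery and G. Miller (1998). On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.* 19.
- P. Hajłasz and P. Koskela (2000). Sobolev met Poincaré. *Mem. AMS* 145.
- J. Hartigan (1975). *Clustering Algorithms*. Wiley.
- D. Hofmeyr (2018). Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397.
- M. Lobo and E. Pérez (2003). Local problems for vibrating systems with concentrated masses: a review. *C. R. Mécanique* 331.
- M. Maier, U. von Luxburg and M. Hein (2011). How the result of graph clustering methods depends on the construction of the graph. arXiv:1102.2075.
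- B. Nadler and M. Galun (2006). Fundamental limitations of spectral clustering. *NIPS*.
- B. Pelletier and P. Pudlo (2011). Operator norm convergence of spectral clustering on level sets. *JMLR* 12.
- R. Peng, H. Sun and L. Zanetti (2015). Partitioning well-clustered graphs: spectral clustering works! *COLT*.
- J. Qian and V. Saligrama (2013). Spectral clustering with unbalanced data. arXiv:1302.5134.
- E. Sánchez-Palencia (1984). Perturbation of eigenvalues in thermoelasticity and vibration of systems with concentrated masses. *Lecture Notes in Physics* 195.
- F. Xue and P. R. Kumar (2004). The number of neighbors needed for connectivity of wireless networks. *Wireless Networks* 10.

## Appendix: Proofs of Theorems

The four supporting lemmas follow the main proofs. We work on the event of Lemma 8, on which all arguments are deterministic.

A sum over a region $Q$ runs over its sample points, and $u_Q$ is the unweighted mean over those points. The energy of the edges with both ends in $Q$ is $E_Q$. The total weight of the edges selected by $x$ is $\omega(x)$. Put $\xi=r^d/\mathrm{cap}(r)$, so that
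$$\max\{r^p,r^d\}\le\xi\to0,\qquad \Theta=\xi\Delta/k .$$

For Theorems 1 and 2, fix $N\ge2$ and a graph in $\mathcal G(k,K)$. Its effective degree and length scale in the valley are
$$\kappa=\min\Big\{n\sigma^d,\ \min_{x\in V\cap\square_\delta}\deg(x)\Big\}\in[k,K],\qquad h=(\kappa/n)^{1/d}.$$
Lemma 5 supplies an integer $q$ with $1\le q\le C\log(2\kappa/k)$. The bound on $K$ gives $qh\to0$. Set $\gamma=\kappa h^p$ for the ratio objective and $\gamma=(qh)^p$ for the normalized one.

Call $v$ *smooth* if $E(v)\le C\gamma\|v\|^p$. By Lemma 5, $au+b$ is smooth for every solution $u$ and all $a,b$. For $p=2$, so is every vector in the span of the first $N$ eigenvectors. The error bounds below use only smoothness, which proves Remark (1) after Theorem 3.

**Proof of Theorem 1:**

Let $v$ be smooth. For the ratio objective, Lemma 6 gives
$$\sum_S|v|^p\le C(h^p+\xi)\|v\|^p.$$
For the normalized objective, Lemma 8(c) gives $\nu\ge\omega\ge c\kappa$ on $\square_\delta$. Lemma 6 then gives
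$$\sum_S|v|^p\le \frac{Cq^p(h^p+\xi)}{\kappa}\,\|v\|^p. \tag{1}$$
For a linear profile, $q\le C$ and $\nu\le C\kappa$ by Lemma 5. In both cases of the theorem, therefore, $\|v1_S\|=o(\|v\|)$.

Let $v=au+b$ attain $\mathrm{err}(u)$. Comparison with the zero function gives $\|v\|\le2\|1_S\|$. Hence
$$\|v-1_S\|\ge\|1_S\|-\|v1_S\|=(1-o(1))\|1_S\|.\qquad\blacksquare$$

**Proof of Theorem 2:**

Since $q^p\le C\kappa/k$, we have $\Delta q^p\xi/\kappa\le C\Theta$. If $\kappa\le m$, then $h^p\le r^p\le\xi$. If $\kappa>m$, then $\Delta q^ph^p/\kappa\le(qh)^p$. By (1), every smooth $v$ thus satisfies
$$\Delta\sum_S|v|^p=o(\|v\|^p),\qquad E(v)=o(\|v\|^p). \tag{2}$$
Weights are at most $1$, $|S|\le Cm$ and $\nu\le CK$, so for every $x$,
$$\sum_{y\in S}w(x,y)\le C\Delta. \tag{3}$$

*(a)* Let $v=au+b$ attain $\mathrm{err}(u)$, so that $\|v\|^p\le2^p\nu(S)$. Summing over ordered pairs,
$$\|v-1_S\|^p\ge\sum_{x,y\in S}w(x,y)|v(x)-1|^p+\sum_{x\in S,\,y\notin S}w(x,y)\big(|v(x)-1|^p+|v(y)|^p\big).$$
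Replace $v(x)$ by $0$ in the first sum, and $v(y)$ by $v(x)$ in the second. By Minkowski's inequality, (2) and (3), the $p$-th root of the right side changes by $o(\nu(S)^{1/p})$. The new right side is at least $2^{1-p}\nu(S)$, because $|s-1|^p+|s|^p\ge2^{1-p}$ for all real $s$.

*(b)* The indicator of either side $T$ is smooth. If $|T|\le m/\alpha$, then
$$\nu(T)=\sum_{x,y\in T}w(x,y)+E(1_T)\le C_\alpha m\Delta+o(\nu(T)).$$
So $\nu(T)=O(m\Delta)$, and (2) gives $|T\cap S|=o(m)$.

*(c)* Suppose that $\nu(T\triangle S)\le10^{-4}\nu(S)$. By (3), $\nu(S)\le Cm\Delta+\nu(V\setminus S)$. Also $m\Delta\le\Theta nk=o(\nu(V))$. Hence $\nu(T)\le\frac23\nu(V)$.

Let $u$ be the second eigenvector, so $\sum\nu u=0$. The set $T$ maximizes the between-group sum of squares
$$\Big(\sum_{H}\nu u\Big)^2\Big(\frac1{\nu(H)}+\frac1{\nu(V\setminus H)}\Big)$$
over nonempty proper subsets $H$. Scale $u$ to have weighted mean $1$ on $T$. The maximum is then at most $3\nu(T)$, so
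$$\Big(\sum_H\nu u\Big)^2\le3\nu(H)\nu(T)\quad\text{for all }H\subset V. \tag{4}$$
The other centroid is negative and each point is assigned to a nearest centroid. Therefore $v=\min\{(u-\tfrac12)_+,12\}$ vanishes outside $T$.

For $H=\{u>12\}$ we have $\nu(H)\le\frac1{12}\sum_H\nu u$, so (4) gives $\sum_H\nu u\le\nu(T)/4$. Summing $u\le\frac12+v+u1_H$ over $T$ with weights $\nu$ gives $\sum\nu v\ge\nu(T)/4$. By Cauchy–Schwarz, $\|v\|^2\ge\nu(T)/16$.

Since $v$ is a nondecreasing 1-Lipschitz function of $u$,
$$E(v)\le v^{\top}Lu=\zeta_2\sum\nu uv\le12\,\zeta_2\sum_{u>1/2}\nu u\le12\sqrt3\,\zeta_2\,\nu(T).$$
The last step uses (4). Thus $v$ is smooth.

Use (3) on edges inside $S$, and $v(x)^2\le2v(y)^2+2(v(x)-v(y))^2$ on edges leaving $S$. With (2), this gives
$$\sum_S\nu v^2\le2\sum_{V\setminus S}\nu v^2+o(\|v\|^2).$$
Consequently $\nu(T)/16\le\|v\|^2\le(3+o(1))\,144\,\nu(T\setminus S)$. So $\nu(T\setminus S)\ge\nu(T)/7000$, contradicting our supposition. $\blacksquare$

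**Proof of Theorem 3:**

Put $K'=2^Jk\asymp\Delta$ and $h_0=(k/n)^{1/d}$. We have $2^J\asymp\Theta/\xi\to\infty$. Hence $C_0\log n\le l\le K$, the graph belongs to $\mathcal G(k,K)$, and $h_0=o(r)$. The proof has four steps.

*Step 1: degrees and edges.* By Lemma 8(b) and (A1), $\hat f\le f+\epsilon$ on $V$, and $\hat f\ge f-\epsilon$ on $V\cap\{f\ge t\}$. Indeed, the error is at most
$$C(l/m)^{1/d}+C\sqrt{\log n/l}\le C(J^32^{-J})^{1/d}+CJ^{-3/2}=o(1/J).$$
For $1\le j\le J$ it follows that
$$f(x)\ge t_{j+2}\ \Longrightarrow\ j(x)\ge j\ \Longrightarrow\ f(x)\ge t_j. \tag{5}$$
In particular $\deg=K'$ on $P_{t'}\cup A_{t'}$. Since $\nu\le CK'$ everywhere, $\nu(S)\asymp mK'$ and $\nu(V\cap A_t)\asymp nK'$.

An edge selected by a point with $j(x)=j\ge1$ has length at most
$$C(c_02^{j-J})^{1/d}r\le j\epsilon r/\Lambda .$$
This holds for small $c_0$ because $(J/j)2^{(j-J)/d}$ is bounded. By (5) and (A1), both ends lie in $\{f\ge t\}$. As the edge is short, they lie in the same cluster.

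Every other edge is selected by a point with $\deg=k$ and has length at most $Ch_0$. If it leaves $S$, that point lies in $\square_{2r}$. Hence $\mathrm{Cut}(S)\le Cmk$.

*Step 2: a test function.* Let $\psi(x)=\chi(|x-z|_\infty)$, where $\chi=1$ on $[0,2r]$ and $\chi$ then decreases to $0$:

- linearly on $[2r,4r]$ if $p<d$;
- linearly in the logarithm of its argument on $[2r,\delta]$ if $p=d$;
- linearly on $[2r,\delta]$ if $p>d$.

By Step 1, only edges selected by points with $\deg=k$ contribute to $E(\psi)$. For $s\ge r$, the shell $\square_{2s}\setminus\square_s$ has at most $Cns^d$ points. Each contributes at most $Ckh_0^p\sup_{[s/2,4s]}|\chi'|^p$. Summing over $s=r,2r,4r,\dots$ gives
$$E(\psi)\le Cnkh_0^p\,\mathrm{cap}(r).$$
Since $\psi=1$ on $S$ and $\psi=0$ on $A_t$, we have $\min_b\|\psi-b\|^p\ge cmK'$. Therefore
$$\min F\le Ch_0^p/\Theta. \tag{6}$$

*Step 3: low energy forces closeness to the indicator.* Given $u$, subtract a constant so that its mean on $A_{t'}$ is $0$. Let $b$ be its mean on $P_{t'}$, and put $g=u-b1_S$. By (5),
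$$\sum_V\deg\cdot|g|^p\le k\sum_V|u|^p+\sum_{j=0}^J2^jk\Big(\sum_{A_{t_j}}|u|^p+\sum_{P_{t_j}}|u-b|^p\Big). \tag{7}$$

Apply Lemma 7 on $\Omega$ with degree $k$, and on $A_{t_j}$ and $P_{t_j}$ with degree $2^{(j-2)_+}k$, as (5) permits. The reference set is $V\cap A_{t'}$ or $V\cap P_{t'}$, and the length scales are at most $r$ because $K'\le m$. The right side of (7) is then at most
$$Ch_0^{-p}\Big(1+\sum_{j\ge0}2^{-jp/d}\Big)E(u)\le Ch_0^{-p}E(u).$$

Charging each edge to a point that selects it gives $\|g\|^p\le C\sum\deg\cdot|g|^p+CE(g)$. Also $E(g)\le CE(u)+C|b|^p\,\mathrm{Cut}(S)$. Thus
$$\|g\|^p\le Ch_0^{-p}E(u)+C2^{-J}\|b1_S\|^p .$$
If $u$ is a solution, (6) bounds this by $(C/\Theta)(\|u\|^p+\|b1_S\|^p)$. Substituting $u=g+b1_S$ and absorbing the term in $g$ gives
$$\|g\|^p\le(C/\Theta)\|b1_S\|^p.$$
As $u$ is nonconstant, $b\ne0$. The function $v=u/b$ proves (a).

*Step 4: partitions.* For (c), let $v'$ be the optimal two-valued fit to $v$. Then $\|v'-1_S\|\le2\|v-1_S\|$, so $T=\{v'>1/2\}$ satisfies
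$$\nu(T\triangle S)\le16\|v-1_S\|^2\le C\nu(S)/\Theta.$$
This set is neither empty nor $V$, so it is a part of the SC partition.

For (b), $v$ is two-valued and $T=\{v>1/2\}$ satisfies $\nu(T\triangle S)\le2\|v-1_S\|=o(mK')$. Hence $T$ is a side of the cut and misses $o(m)$ core points. By (6), $E(v)\le Cnkh_0r^{d-1}$.

Lemma 7, with reference set $V\cap A_{t'}$, gives $|v_\Omega|\le Cr^{d-1}$. For a dyadic cube $Q$ of side $s\ge r$ with parent $Q'$, it gives $|v_Q-v_{Q'}|\le C(r/s)^{d-1}$. Summing over ancestors, $|v_Q|\le C(r/s)^{d-1}$. Choose a dyadic $s\asymp r$ for which this is at most $1/4$. Applying Lemma 7 in each cube of side $s$,
$$|T|\le4\sum_Q\sum_{x\in V\cap Q}|v(x)-v_Q|\le \frac{Cs\,E(v)}{kh_0}\le Cm.\qquad\blacksquare$$

**Proof of Proposition 4:**

The error in $\hat f$ is now at most $C(l/m)^{1/d}+C/\sqrt{C_0}\le\epsilon$, so (5) holds. Edges of weight above $1$ have both ends in one cluster. The function of Step 2 therefore has $E(\psi)\le Cnkh_0^p$.

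The cells in the proof of Lemma 7 show that each point of $P_{t'}$ or $A_{t'}$ has at least $ck$ neighbors in that set. Also $\nu(x)\le Ck\,n^{j(x)}$. Hence $\nu(S)\asymp mkn^3$, $\nu(V\cap A_t)\asymp kn^4$, and $\min F\le Ch_0^p/(mn^2)$.

Define $g$ as in Step 3. Then $\|g\|^p$ is at most $C$ times the right side of (7), with $n^j$ in place of $2^j$. Edges inside $\{f\ge t_j\}$ have weight at least $n^{j-2}$. For a solution $u$, Lemma 7 on the unweighted graph thus gives
$$\|g\|^p\le Cn^2h_0^{-p}E(u)\le(C/m)\|u\|^p.$$
We conclude as in Step 3. $\blacksquare$

**Lemma 5.** *For each graph in $\mathcal G(k,K)$ there is an integer $1\le q\le C\log(2\kappa/k)$ such that $\min F\le C\gamma$ and, for $p=2$, $\zeta_N\le C\gamma$. For a linear profile, $q\le C$ and $\sum_yw(x,y)\le C\kappa$ for all $x$.*

*Proof.* Let $O'$ be the ball of radius $\delta$ concentric with $O$. By (A3) and Lemma 8(b), with $C_0$ large, every sample in $O'$ ranks below every sample in $\square_\delta$. By monotonicity of $\phi$ and Lemma 8(c), $\omega\le C\kappa$ on $O'$.

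Fix $N$ disjoint balls $B(o_i,4\rho)\subset O'$, with $\rho$ constant. Put
$$W_i(s)=\sum_{B(o_i,s)}\omega,\qquad k_*=\frac1n\min_iW_i(\rho).$$
Then $ck\le k_*\le C\kappa$ and $W_i(3\rho)\le Cn\kappa$. Take $q=\lceil\log_2(C'\kappa/k_*)\rceil$, with $C'$ large enough that $q\ge1$ and $W_i(3\rho)\le2^qW_i(\rho)$. By the pigeonhole principle, some $s_i\in[\rho,3\rho-2\rho/q]$ satisfies
$$W_i(s_i+2\rho/q)\le2W_i(s_i).$$

Let $\psi_i$ be a $(q/\rho)$-Lipschitz function equal to $1$ on $B(o_i,s_i)$ and to $0$ outside $B(o_i,s_i+\rho/q)$. All edges have length at most $C(K/n)^{1/d}=o(1/q)$. So every edge meeting the support of $\psi_i$ has both ends in $B(o_i,s_i+2\rho/q)$. By Lemma 8(c),
$$E(\psi_i)\le C(qh)^pW_i(s_i+2\rho/q)\le C(qh)^pW_i(s_i).$$
For the normalized objective, this gives $E(\psi_i)\le C\gamma\,\nu\{\psi_i=1\}$.

For the ratio objective, use instead a linear cutoff between radii $\rho$ and $2\rho$. Its energy is at most $Ch^pW_i(3\rho)\le Cn\kappa h^p$, and it equals $1$ on at least $cn$ points. The same inequality follows.

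The supports are disjoint, and no edge joins two of them. For $p=2$, the min-max principle gives $\zeta_N\le C\gamma$. For any $p$, choose $i$ with the smallest $\nu\{\psi_i=1\}$. Then $\min_b\|\psi_i-b\|^p\ge2^{1-p}\nu\{\psi_i=1\}$, so $\min F\le C\gamma$.

Finally, a linear profile satisfies $\bar kR\le\phi(R)\le\lceil2\bar k\rceil$. Put $k'=\min\{\bar k,n\sigma^d\}$. Both $\kappa$ and all weighted degrees are at most $Ck'$. At most $\theta n$ samples have rank at most $\theta$, so half of the samples in each $B(o_i,\rho)$ have rank at least $c$. Hence $k_*\ge ck'$, and $k_*\asymp\kappa\asymp k'$. $\blacksquare$

**Lemma 6.** *For every $v:V\to\mathbb R$,*
$$\sum_S|v|^p\le C\Big(1+\frac{\xi}{h^p}\Big)\frac{E(v)}\kappa+C\xi\sum_{\square_\delta}|v|^p.$$

*Proof.* We use the chaining method of Sobolev theory (see Hajłasz and Koskela, 2000). Let $s_j=2^j\max\{r,h\}$, and let $I$ be the last index with $s_I\le\delta$. Put
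$$Q_0=\square_{s_0},\qquad Q_j=z+s_j[\tfrac14,1]^d\quad(1\le j\le I).$$
These cubes lie in $\square_\delta$, no point lies in more than four of them, and $Q_j\cap Q_{j+1}$ is a cube of side $s_j/2$.

Apply Lemma 7 to $Q_j$ and to $Q_{j+1}$, with the samples in their intersection as the reference set. This gives
$$|v_{Q_j}-v_{Q_{j+1}}|\le Cs_j^{1-d/p}\Big(\frac{E_{Q_j}(v)+E_{Q_{j+1}}(v)}{n\kappa h^p}\Big)^{1/p}.$$
The $s_j$ form a geometric sequence in $[r,1]$. So the norm of $(s_j^{1-d/p})_j$ in the dual of $\ell^p$ is at most $C\,\mathrm{cap}(r)^{-1/p}$. By Hölder's inequality,
$$|v_{Q_0}-v_{Q_I}|^p\le\frac{CE(v)}{n\kappa h^p\,\mathrm{cap}(r)}.$$
Jensen's inequality and Lemma 7 also give
$$|v_{Q_I}|^p\le\frac Cn\sum_{\square_\delta}|v|^p,\qquad \sum_{Q_0}|v-v_{Q_0}|^p\le C\Big(1+\frac{r^p}{h^p}\Big)\frac{E(v)}\kappa.$$
Combine the three bounds using $S\subset Q_0$, $|S|\le Cnr^d$ and $\max\{r^p,r^d\}\le\xi$. $\blacksquare$

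**Lemma 7.** *Let $\tau\ge C_0\log n$ and $h_\tau=(\tau/n)^{1/d}\le\sigma$. Let $Q\subset\Omega$ be regular of size $s\in[h_\tau,1]$, with $\deg\ge\tau$ on $V\cap Q$. For every $u$ and every nonempty reference set $T\subset V\cap Q$,*
$$\sum_Q|u-u_T|^p\le C\,\frac{ns^d}{|T|}\cdot\frac{s^p}{\tau h_\tau^p}\,E_Q(u).$$

*Proof.* By Lemma 8(a), samples in $Q$ within distance $ch_\tau$ are joined with weight at least $1/2$. Divide the cube that parameterizes $Q$ into $M^d$ equal cells. Choose $M\asymp s/h_\tau$ so that the image of any two adjacent cells has diameter at most $ch_\tau$. Each image cell contains a ball of radius $c'h_\tau$, so it holds order $\tau$ samples when $C_0$ is large.

Let $a_i$ be the mean of $u$ on cell $i$. All pairs of samples in the same or adjacent cells are joined, so Jensen's inequality gives
$$\sum_i\sum_{x\in\text{cell }i}|u(x)-a_i|^p\le\frac{C}{\tau}E_Q(u),\qquad\sum_{i\sim i'}|a_i-a_{i'}|^p\le\frac C{\tau^2}E_Q(u).$$

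We now use canonical paths (Diaconis and Stroock, 1991). Join each pair of cells by changing one coordinate at a time. Paths have length at most $dM$, and each adjacent pair lies on at most $CM^{d+1}$ of them. With $\bar a$ the average of the $a_i$,
$$\sum_i|a_i-\bar a|^p\le M^{-d}\sum_{i,i'}|a_i-a_{i'}|^p\le CM^p\sum_{i\sim i'}|a_i-a_{i'}|^p.$$
Hence $\sum_Q|u-\bar a|^p\le CM^pE_Q(u)/\tau$. To replace $\bar a$ by $u_T$, use $|V\cap Q|\le Cns^d$ and $|u_T-\bar a|^p\le|T|^{-1}\sum_Q|u-\bar a|^p$. $\blacksquare$

**Lemma 8.** *With probability at least $1-1/n$, the following hold with constants independent of $C_0$.*

*(a) For $x\in\Omega$ and $C\log n\le ns^d\le n$, we have $|V\cap B(x,s)|\asymp ns^d$. For $x\in V$ and $C\log n\le i<n$, we have $D_{(i)}(x)\asymp(i/n)^{1/d}$.*

*(b) Extend $f$ by zero outside $\Omega$. For $x\in V$ and $C_0\log n\le l<n/2$, with $B=B(x,C(l/n)^{1/d})$,*
$$\inf_Bf-C\sqrt{\log n/l}\le\hat f(x)\le\sup_Bf+C\sqrt{\log n/l}.$$

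*(c) On every graph in $\mathcal G(k,K)$, $\omega(x)\asymp\min\{\deg(x),n\sigma^d\}$, and*
$$\sum_{y\text{ selected by }x}w(x,y)|x-y|^p\le C\omega(x)\Big(\frac{\omega(x)}n\Big)^{p/d},\qquad\sum_yw(x,y)\le C\min\{\max_V\deg,\ n\sigma^d\}.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality for balls (Bousquet et al., 2004; Chaudhuri and Dasgupta, 2010). It states that, with probability at least $1-1/n$, every ball $B$ satisfies
$$\big||V\cap B|-n\mu(B)\big|\le C\big(\sqrt{n\mu(B)\log n}+\log n\big),\qquad\mu(B)=\int_Bf .$$
Since $\mu(B(x,s))\asymp s^d$ for $x\in\Omega$ and $s\le\sqrt d$, part (a) follows.

For $l<i\le2l$, apply the inequality to $B(x,D_{(i)}(x))$. It shows that $i/(n\eta_dD_{(i)}(x)^d)$ is within $C\sqrt{\log n/l}$ of the average of $f$ on that ball. The number $\hat f(x)^{1/d}$ is a weighted average of the $d$-th roots of these ratios. This proves (b).

For (c), let $i_0=\lfloor\min\{\deg(x),n\sigma^d\}\rfloor\ge k$. The first $i_0$ neighbors of $x$ are within $C(i_0/n)^{1/d}\le C\sigma$, so their weights lie in $[c,1]$. For $i>n\sigma^d$, the $i$-th neighbor is at distance of order $(i/n)^{1/d}$ and has weight at most $\exp(-c(i/n\sigma^d)^{2/d})$. Summing over $i$ gives the first two claims and the bound $\sum_yw(x,y)\le Cn\sigma^d$. Finally, all edges have length at most $C(\max_V\deg/n)^{1/d}$, so by (a) each point has at most $C\max_V\deg$ neighbors. $\blacksquare$
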